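# Sharp Limits for Generalized Group Sparsity under Correlated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized double sparsity estimator adds to the $\ell_1$ penalty an $\ell_\alpha$ norm on each group of coefficients. On well-conditioned designs the choice $\alpha=2$, the sparse-group LASSO, is already minimax optimal. We determine what the exponent gains, and how far the whole family can be improved, when the variables in a group are correlated. For every $\alpha\in(1,\infty]\setminus\{2\}$ we construct a standardized Gaussian design on which exponent $\alpha$ attains the minimax prediction rate, while every other exponent loses a power of $k$, the number of nonzero coefficients per active group. On another design a sorted $\ell_1$ penalty attains the minimax rate and the whole family loses the factor $k^{6-4\sqrt2}$. The same factors are lost in the sample size needed for a bounded $\ell_2$ error. When $k$ equals the group size, we prove that the power $6-4\sqrt2$ is the largest possible. If the competing symmetric norm need not be minimax optimal, the exact power is $1/2$.

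## 1 Introduction

Norm penalties are the standard way to estimate a sparse regression vector from few observations. The LASSO [19] uses the $\ell_1$ norm to select variables, the group LASSO [20] uses a sum of $\ell_2$ norms to select groups, and the sparse-group LASSO [17] adds the two penalties.

Zhang [21] replaced the $\ell_2$ norm of each group by an $\ell_\alpha$ norm with an arbitrary exponent, identified the dual of the resulting penalty, and stated one error bound for the whole family under correlated Gaussian designs. This raises two questions. Can an exponent other than 2 improve the order of the error? And how much can be gained by leaving the family?

On well-conditioned designs nothing can be gained. Cai et al. [4] proved that the sparse-group LASSO is minimax optimal there up to a logarithmic term, and Li et al. [8] removed that term. The upper bounds of Negahban et al. [11] for $\alpha\ge2$ are best at $\alpha=2$. Negahban and Wainwright [12] found constant-factor gains and losses for $\alpha=\infty$ relative to the LASSO in a two-task problem. Oymak et al. [13] proved sample size lower bounds for sums of norms. On ill-conditioned designs the LASSO is known to be suboptimal [7, 15], and sorted $\ell_1$ penalties [3] are known to cluster correlated variables [5]. We know of no earlier design on which another exponent beats the sparse-group LASSO in order, and of no sharp comparison between these classes of penalties.

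We make two contributions. First, we construct designs showing that every exponent is needed, and that the family as a whole can be beaten by a power of the within-group sparsity. Second, for signals that may fill their active groups, we find the exact order of the prediction error of every symmetric norm penalty and deduce the largest possible losses. With $d$ the group size, and up to powers of $\log d$, the worst-case loss against the best symmetric norm is as follows.

| Class of penalties | Designs where some symmetric norm is minimax optimal | All designs of Section 2 |
|---|---|---|
| Sparse-group LASSO | $d^{1/2}$ | $d^{2/3}$ |
| All exponents | $d^{6-4\sqrt2}\approx d^{0.343}$ | $d^{1/2}$ |

## 2 Preliminary

**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\alpha^*$ for the conjugate exponent of $\alpha$ and $N^*$ for the dual of a norm $N$. The vector $\mathbf 1_m$ has $m$ ones followed by zeros, and $\|u\|_{(m)}$ is the sum of the $m$ largest $|u_i|$. For a positive definite matrix $B$, $\|u\|_B=(u^\top Bu)^{1/2}$.

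**Correlated double sparse model.** We observe $y=X\beta^*+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The variables form $G$ groups of size $d\ge2$. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=I_G\otimes B$. Here $B$ is a *correlation matrix*: it is positive definite with unit diagonal.

The parameter set $\Theta$ consists of the vectors with at most $s=ks_G$ nonzero entries, lying in at most $s_G$ groups, where $k\in\{1,\dots,d\}$. The prediction error is $\|X(\hat\beta-\beta^*)\|_2^2$. We put $L=\log(G/s_G)$ and assume that there are many inactive groups.

**Assumption 1.** $L\ge6\log\big(2d/\lambda_{\min}(B)\big)$.

**Symmetric group penalties.** A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes. Given symmetric norms $N_1,\dots,N_G$, consider
$$
\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_2^2+\lambda\Omega(\beta),\qquad \Omega(\beta)=\sum_{g=1}^GN_g(\beta_{(g)}).\tag{1}
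$$
The norms may depend on $B$ and on all the dimensions, but not on the data. After absorbing a factor $1-\tau$ into the weights, the family of [21] is
$$
N_g=\tau\|\cdot\|_1+w_g\|\cdot\|_{\alpha_g},\qquad \tau,w_g\ge0,\quad\alpha_g\in[1,\infty].\tag{2}
$$
We call these *double sparsity norms*. The sparse-group LASSO is the case $\alpha_g\equiv2$.

## 3 Symmetric norms and their profiles

For a symmetric norm $N$ and $z\sim\mathcal N(0,B)$, define
$$
\omega(N)=\mathbb E\,N^*(z),\qquad \nu(N)=\sup_{u\ne0}\frac{\|u\|_B}{N(u)},\qquad r_k(N)=\sup_{0<\|u\|_0\le k}\frac{N(u)}{\|u\|_B},
$$
and
$$
R_k(N)=r_k(N)^2\big(\omega(N)+\nu(N)\sqrt L\big)^2 .
$$
The second factor is the squared penalty level needed to suppress inactive groups. The first measures the bias that this level causes in an active group. Rescaling $N$ does not change $R_k(N)$. For the norms (2), $N^*$ is a multiple of the $\epsilon q$-norm of [21], and $\nu$ is the population version of the column normalization constant used there.

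The *profile* of $N$ is $a(m)=N(\mathbf 1_m)/m$ for $1\le m\le d$, with non-integer arguments rounded up. We write $a'$ for the profile of a second norm $N'$. The first two lemmas are standard facts about symmetric norms; see [9] for background.

**Lemma 1 (Profile).** *The function $a(m)$ is nonincreasing, $ma(m)$ is nondecreasing, and $N^*(\mathbf 1_m)=1/a(m)$. For every nonempty index set $I$, $a(|I|)\sum_{i\in I}|u_i|\le N(u)$.*

In particular, changing $m$ by a bounded factor changes $a(m)$ by a bounded factor.

**Lemma 2 (Comparison).** *Let $\operatorname{osc}(a,a')=\max_m\frac{a(m)}{a'(m)}\big/\min_m\frac{a(m)}{a'(m)}$. Then*
$$
R_k(N')\le(1+\log d)^4\operatorname{osc}(a,a')^2R_k(N).
$$

The unit diagonal of $B$ restricts the profiles that can be useful.

**Lemma 3 (Standardization).** *Let Assumption 1 hold, and scale $N$ so that $\nu(N)=1$.*

1. *$a(m)\ge m^{-1/2}$ for all $m$.*
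2. *The quantity $P=\max_m m\,a(m)^2/a(d)^2$ satisfies $d\le P\le\frac\pi2\,dR_d(N)/(d+L)$.*
3. *For each $\Lambda\ge1$ there is a symmetric norm $\tilde N$ with profile $\min(a,\Lambda)$ such that $\nu(\tilde N)=1$ and $R_d(\tilde N)\le4R_d(N)$.*

The next lemma is a converse to Lemma 2. It builds a design on which any departure from a given profile is paid for.

**Lemma 4 (Design).** *Let $6\le k\le d$. Suppose that $\|u\|_2\le N(u)$ for all $u$ and that $N(u)\le\rho\|u\|_2$ for all $k$-sparse $u$. Let $m_0,m_1\in[1,k]$ with $a(m_0)\le2$. Then there is a correlation matrix $B=B_0\oplus I_{d-k}$ with $\lambda_{\min}(B)\ge c/\rho^2$ for which*
$$
\nu(N)\le C,\qquad r_k(N)\le C\rho,\qquad\omega(N)\le\sqrt{2\log(2d)}\,/a(d),
$$
*while every symmetric norm $N'$ satisfies*
$$
R_k(N')\ge c\rho^2L\,\Gamma^2,\qquad\Gamma=\frac{a(m_0)}{a'(m_0)}\max\Big\{\frac{a'(1)}{a(1)},\frac{a'(m_1)}{a(m_1)}\Big\}.\tag{3}
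$$

**Remark 1.** A double sparsity norm has profile $\tau+wm^{-1/\alpha^*}$, whose logarithm is convex in $\log m$. The same holds for every nonnegative combination of $\ell_\alpha$ norms. General symmetric norms are not subject to this restriction, and Theorem 3 exploits the difference.

## 4 Convergence rates and their limits

We first show that $R_k$ governs both the prediction error and the sample size.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let $N_1,\dots,N_G$ be symmetric norms and $D=s_G\min_gR_k(N_g)$. There is a nonzero $\beta^\circ\in\Theta$ such that, for $\beta^*=A\beta^\circ$ and every sufficiently large $A$, the following holds with probability at least $1-Ce^{-c\min(n,D)}$. For all $\lambda>0$, every solution of (1) satisfies*
$$
\|X(\hat\beta-\beta^*)\|_2^2\ge c\sigma^2\min(n,D).
$$
*If $n\le cD$, it also satisfies $\Omega(\hat\beta-\beta^*)\ge\Omega(\beta^*)/2$. In that case the $\ell_2$ error is unbounded over $\Theta$.*

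*(ii) Let $N_g\equiv N$, $t\ge\omega(N)+\nu(N)\sqrt L$ and $D=s_Gr_k(N)^2t^2$. If $k<d$, assume also that $B=B_0\oplus I_{d-k}$ and $N=\tau\|\cdot\|_1+N_0$, where $N_0$ is a symmetric norm and $t\tau\ge\sqrt{\log d}$. If $n\ge CD$ and $\lambda=16\sigma\sqrt n\,t$, then for every $\beta^*\in\Theta$, with probability at least $1-Ce^{-cD}$,*
$$
\|X(\hat\beta-\beta^*)\|_2^2\le C\sigma^2D,\qquad\|\hat\beta-\beta^*\|_2^2\le\frac{C\sigma^2D}{n\lambda_{\min}(B)}.
$$

We say that a penalty has *complexity at least $D$* if the conclusion of (i) holds with $cD$ in place of $D$. It has *complexity at most $D$* if the conclusion of (ii) holds with $CD$ in place of $D$ for some $\lambda$. For $k=d$, every symmetric norm thus has complexity of exact order $s_GR_d(N)$. The lower bound covers data-dependent choices of $\lambda$.

**Remark 2.** Part (ii) uses the Gaussian distance to the subdifferential, as in [1, 14]. Part (i) combines descent cones [1] with the large-signal argument of Bellec [2]. We do not use the theorems of [21].

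**Remark 3.** We compare with two known minimax rates.

- If $B=B_0\oplus I_{d-k}$ and $k\le\sqrt d$, the model contains $s$-sparse regression on $s_G(d-k)$ independent standard Gaussian variables. For large $d$ and $n\ge Cs\log d$, every estimator then has prediction error at least $c\sigma^2s\log d$ with constant probability for some $\beta^*$ [16]. So complexity $s\log d$ is minimax optimal.
- If $k=d$, the groups can be whitened, and the minimax prediction error has order $\sigma^2s_G(d+L)$ for $n\ge Cs_G(d+L)$. The lower bound is in [10].

Our first construction shows that no exponent can be dropped from the family.

**Theorem 2.** *Fix $\alpha\in(1,\infty]\setminus\{2\}$ and put $\theta=\min\{\alpha^*/2,\,2/\alpha^*\}$. Let $k\le d$ be sufficiently large in terms of $\alpha$, and let $k^\theta\log d\le L\le2k^\theta\log d$. There is a correlation matrix $B=B_0\oplus I_{d-k}$, satisfying Assumption 1, on which:*

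1. *a penalty (2) with $\alpha_g\equiv\alpha$ has complexity at most $s\log d$;*
2. *every penalty (2) with $|1/\alpha_g-1/\alpha|\ge\delta>0$ for all $g$ has complexity at least $k^{\theta(1-\theta)\delta}s\log d$;*
3. *every sparse-group LASSO penalty has complexity at least $k^{\theta(1-\theta)}s\log d$.*

Our second construction defeats all exponents at once.

**Theorem 3.** *Fix $0<x_0<x_1\le\min(1,2x_0)$. Let $k\le d$ be sufficiently large in terms of $x_0,x_1$, and let $k^{2(x_1-x_0)}\log d\le L\le2k^{2(x_1-x_0)}\log d$. Put $D=s_G(k+k^{2x_1-x_0})\log d$. There is a correlation matrix $B=B_0\oplus I_{d-k}$, satisfying Assumption 1, on which:*

1. *the sorted $\ell_1$ norm $N(u)=\|u\|_{(\lceil k^{x_0}\rceil)}+k^{x_0-x_1}\|u\|_1$ has complexity at most $D$;*
2. *every penalty (2) has complexity at least $k^{2x_0(x_1-x_0)/x_1}D$, and so does every penalty whose norms $N_g$ are nonnegative combinations of $\ell_\alpha$ norms;*
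3. *every sparse-group LASSO penalty has complexity at least $k^{\min\{x_0,\,2(x_1-x_0)\}}D$.*

The last theorem shows that these constructions are extremal when $k=d$. In it, $M$ is the factor by which $N$ misses the minimax rate.

**Theorem 4.** *Let $B$ be any correlation matrix satisfying Assumption 1, let $N$ be any symmetric norm, and put $M=R_d(N)/(d+L)$. Then $R_d(N')\le C(1+\log d)^4\,K\,R_d(N)$ holds*

1. *for some double sparsity norm $N'$, with $K=\min\{d^{1/2},(Md)^{6-4\sqrt2}\}$;*
2. *for some sparse-group LASSO norm $N'$, with $K=\min\{d^{2/3},(Md)^{1/2}\}$;*
3. *for some sparse-group LASSO norm $N'$, with $K=(Md)^{\theta(1-\theta)}$, if $N$ is a double sparsity norm of exponent $\alpha>1$ and $\theta=\min\{\alpha^*/2,\,2/\alpha^*\}$.*

We now list the cases in which the bounds meet. All statements of sharpness refer to $k=d$ and ignore powers of $\log d$.

**(1). One exponent against the sparse-group LASSO.** By Theorems 2 and 4, a minimax optimal exponent $\alpha$ can gain $d^{\theta(1-\theta)}$ and no more. The largest value is $d^{1/4}$, reached at $\alpha=4/3$ and at $\alpha=\infty$. For $\alpha=4/3$, each group contains about $\sqrt k$ variables with pairwise correlation of order $k^{-1/4}$ and one nearly collinear pair. The remaining variables are well conditioned. In the range
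$$
Cs\log d\le n\le ck^{1/4}s\log d,
$$
exponent $4/3$ has bounded $\ell_2$ error on $\Theta$, and no sparse-group LASSO does.

**(2). $(x_0,x_1)=(\sqrt2-1,\,1/\sqrt2)$.** Here $D\asymp s\log d$. The sorted $\ell_1$ penalty is therefore minimax optimal for $k\le\sqrt d$, and within a factor $\log d$ of optimal for $k=d$. The whole family (2) loses $k^{6-4\sqrt2}$, which matches the second term in Theorem 4(1).

**(3). $(x_0,x_1)=(1/2,\,1)$.** The whole family loses $k^{1/2}$, which matches the first term in Theorem 4(1).

**(4). $(x_0,x_1)=(1/2,\,3/4)$ and $(2/3,\,1)$.** The sparse-group LASSO loses $k^{1/2}$ with $D\asymp s\log d$ in the first case, and $k^{2/3}$ in the second. These match the two terms in Theorem 4(2).

**Remark 4.** In these examples $L$ is at least a power of $k$. For $k=d$ this is unavoidable, because $R_d(\|\cdot\|_1)\le2\pi LR_d(N)$ for every symmetric $N$; see the proof of Lemma 3. The restriction to symmetric norms is also essential. The non-symmetric norm $\|\cdot\|_B$ of the standardized group LASSO [18] has $R_d\asymp d+L$ for every $B$.

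## 5 Conclusion

Under within-group correlation, each exponent in $(1,\infty]\setminus\{2\}$ is the only minimax optimal one for some design. For fully active groups, freeing the exponent lowers the worst-case loss against symmetric norms from $d^{2/3}$ to $d^{1/2}$. On designs where a symmetric norm is minimax optimal, it lowers the loss from $d^{1/2}$ to $d^{6-4\sqrt2}$. The constructions hold for all large $k\le d$, whereas their extremality is proved for $k=d$. For the $\ell_2$ loss we have determined the required sample size, but not the exact rate above it.

## Supplement

### Proof of Lemma 1

By convexity and sign invariance, $N(u)$ is nondecreasing in each $|u_i|$. Hence $ma(m)$ is nondecreasing. Replacing $u$ by $|u|$, deleting the coordinates outside $I$ and averaging over permutations of $I$ gives $N(u)\ge a(|I|)\sum_{i\in I}|u_i|$. Equality holds for the indicator of $I$, so $N^*(\mathbf 1_m)=1/a(m)$. Since $N^*$ is also monotone, $a$ is nonincreasing. ∎

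### Proof of Lemma 2

Let $\Lambda=\max_ma(m)/a'(m)$ and $u_1\ge\dots\ge u_d\ge u_{d+1}=0$. The triangle inequality, summation by parts and Lemma 1 give
$$
N(u)\le\Lambda\sum_m(u_m-u_{m+1})\,ma'(m)\le\Lambda\sum_mu_ma'(m)\le\Lambda N'(u)\sum_m\frac1m .
$$
Thus $N\le\Lambda_1N'$ and, in the same way, $N'\le\Lambda_2N$, with $\Lambda_1\Lambda_2\le(1+\log d)^2\operatorname{osc}(a,a')$. Passing from $N$ to $N'$ multiplies $\omega$ and $\nu$ by at most $\Lambda_1$, and $r_k$ by at most $\Lambda_2$. ∎

### Proof of Lemma 3

By duality,
$$
\nu(N)=\sup_{\|\xi\|_2\le1}N^*(B^{1/2}\xi),\qquad r_d(N)^2=\sup_{N^*(x)\le1}x^\top B^{-1}x .
$$
Let $e$ be $\mathbf 1_m$ with independent random signs.

1. We have $m=\mathbb E\|e\|_B^2\le N(\mathbf 1_m)^2=m^2a(m)^2$.

2. Taking $m=d$ shows $P\ge d$. Since $N^*(a(m)e)=1$ and $(B^{-1})_{ii}\ge1$,
$$
r_d^2\ge a(m)^2\,\mathbb E\,e^\top B^{-1}e\ge ma(m)^2 .
$$
Jensen's inequality gives $\omega\ge N^*(\mathbb E|z|)=\sqrt{2/\pi}/a(d)$. By part 1, $L\ge L/(d\,a(d)^2)$. Hence $R_d\ge\frac2\pi(1+L/d)P$.

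3. Define $\tilde N$ by $\tilde N^*=\max\{N^*,\|\cdot\|_\infty/\Lambda\}$. Its profile is $\min(a,\Lambda)$ by Lemma 1. The unit diagonal gives $\nu(\tilde N)=\max(1,1/\Lambda)=1$. Also $r_d(\tilde N)\le r_d(N)$, and
$$
\omega(\tilde N)\le\omega(N)+\sqrt{2\log(2d)}\le\omega(N)+\sqrt L .
$$
So $R_d(\tilde N)\le4R_d(N)$.

For Remark 4, Lemma 1 gives $r_d(\|\cdot\|_1)\le r_d(N)/a(d)\le\sqrt{\pi/2}\,r_d(N)\omega(N)$. The $\ell_1$ norm has $\nu=1$ and $\omega\le\sqrt L$, and the claim follows. ∎

### Proof of Lemma 4

Put $m_2=1$, and replace each $m_i$ by $\max(2,\lfloor m_i/3\rfloor)$. This changes each profile value by a factor of at most 5. Now $a(m_0)\le10$, and there are disjoint sets $I_0,I_1,I_2\subseteq\{1,\dots,k\}$ of sizes $m_0,m_1,m_2$. Set
$$
b_0=\frac{a(m_0)}{20},\qquad b_i=\frac{a(m_i)}{2\rho}\quad(i=1,2).
$$
The hypotheses give $1\le ma(m)^2\le\rho^2$ for integers $m\le k$. Hence $b_i\le1/2$ and $m_ib_i^2\ge c/\rho^2$ for all $i$, and $m_ib_i^2\le1/4$ for $i=1,2$.

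On $I_i$, let $B$ have eigenvalue $m_ib_i^2$ on the constant vector, and eigenvalue
$$
\frac{m_i(1-b_i^2)}{m_i-1}\in[3/4,\,2]
$$
on its orthogonal complement. This block is permutation invariant with trace $m_i$, so its diagonal entries equal one. Let $B$ be the direct sum of the three blocks and an identity matrix. Then $\lambda_{\min}(B)\ge c/\rho^2$ and $\|\mathbf 1_{I_i}\|_B=m_ib_i$.

By Lemma 1,
$$
\|u\|_B^2\le2\|u\|_2^2+b_0^2\Big(\sum_{l\in I_0}u_l\Big)^2\le3N(u)^2,
$$
which bounds $\nu(N)$. Also $\omega(N)\le N^*(\mathbf 1_d)\,\mathbb E\|z\|_\infty\le\sqrt{2\log(2d)}/a(d)$.

For $k$-sparse $u$, write $u=u'+\sum_i\bar u_i\mathbf 1_{I_i}$, where $u'$ has mean zero on each $I_i$. The four terms are $B$-orthogonal, and $u'$ is $2k$-sparse. Therefore
$$
N(u)\le\sqrt2\,\rho\|u'\|_2+\sum_i\frac{a(m_i)}{b_i}\|\bar u_i\mathbf 1_{I_i}\|_B\le C\rho\|u\|_B .
$$
Finally, the test vectors $\mathbf 1_{I_i}$ give $\nu(N')\ge b_0/a'(m_0)$ and $r_k(N')\ge a'(m_i)/b_i$ for $i=1,2$. This proves (3). ∎

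### Proof of Theorem 1

In this proof $z\sim\mathcal N(0,\Sigma)$ and $\mathsf W(V)=\mathbb E\sup_{v\in V}\langle z,v\rangle$. We use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Together with Gordon's min-max comparison [6], it gives two standard facts. Each holds with probability at least $1-e^{-x^2/2}$.

- **(G1)** If $\|v\|_\Sigma=1$ on $V$, then $\inf_{v\in V}\|Xv\|_2\ge\sqrt{n-1}-\mathsf W(V)-x$.
- **(G2)** If $V$ is compact and convex and $\|v\|_\Sigma\le1$ on $V$, then $XV$ contains the centered ball of radius $\mathsf W(V)-\sqrt n-x$, when this radius is positive.

We also record two elementary bounds. If $N(\mathbf 1_1)=1$, then $\|u\|_B\le\|u\|_1\le dN(u)$ and $N(u)\le\sqrt{d/\lambda_{\min}(B)}\,\|u\|_B$. So every symmetric norm satisfies
$$
(\nu r_k)^2\le(\nu r_d)^2\le d^3/\lambda_{\min}(B)\le e^{L/2}.\tag{4}
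$$
Restricting to vectors supported on $k$ fixed coordinates shows that $r_k\omega$ is at least the mean of a $\chi_k$ variable. Hence $R_k\ge k/2$.

**Part (i), Step 1: a wide set of descent directions.** Write $r_g=r_k(N_g)$, and let $T$ consist of $s_G$ groups with the largest $r_g$. For $g\in T$, choose a $k$-sparse $\beta^\circ_{(g)}$ with $\|\beta^\circ_{(g)}\|_B=1$ and $N_g(\beta^\circ_{(g)})=r_g$. Set $\beta^\circ$ to zero elsewhere.

Let $J=\lceil e^{L/2}\rceil$. Since $e^{L/2}\ge64$, the groups outside $T$ contain $s_GJ$ disjoint bins of at least $e^{L/3}$ groups each. Let $U$ be the set of vectors $b$ supported on these bins such that
$$
\sum_{g\in\text{bin}}\frac{N_g(b_{(g)})}{r_g}\le\frac1{2J}\quad\text{for every bin}.
$$
By the choice of $T$ and by (4), every $b\in U$ satisfies
$$
\Omega(b)\le\tfrac12\Omega(\beta^\circ),\qquad\|b-\beta^\circ\|_\Sigma^2\le s_G+s_GJ\frac{e^{L/2}}{4J^2}\le2s_G .
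$$

Put $R=D/s_G$. In a given bin, either some group has $r_g\omega(N_g)\ge\sqrt R/2$, or every group has $r_g\nu(N_g)\sqrt L\ge\sqrt R/2$. Moreover $N_g^*(z_{(g)})\ge\nu(N_g)|\xi_g|$ for independent standard normal variables $\xi_g$. In both cases $\mathbb E\max_{g\in\text{bin}}r_gN_g^*(z_{(g)})\ge c\sqrt R$. Summing over the bins gives, for an absolute constant $c_0$,
$$
\mathsf W(U)\ge c_0\sqrt{2s_G}\,\sqrt D.\tag{5}
$$

**Step 2: small samples.** Suppose $n\le c_0^2D/9$. Apply (G2) to $(U-\beta^\circ)/\sqrt{2s_G}$ with $x=c_0\sqrt D/3$. Then $X(U-\beta^\circ)$ contains the centered ball of radius $\sqrt n$.

If $\|\varepsilon\|_2\le2\sigma\sqrt n$ and $A\ge2\sigma$, some $b\in U$ therefore satisfies $X(Ab)=y$. Comparing the objective values of $\hat\beta$ and $Ab$ gives $\Omega(\hat\beta)\le\Omega(\beta^*)/2$ for every $\lambda>0$. This proves the second claim.

**Step 3: prediction error.** For $\kappa\in[0,1/2]$ let
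$$
V_\kappa=\Big\{\frac{b-\beta^\circ}{\|b-\beta^\circ\|_\Sigma}:\ \Omega(b)\le\kappa\,\Omega(\beta^\circ)\Big\}.
$$
The denominators are bounded below by some $\eta>0$. So $\mathsf W(V_\kappa)$ is continuous in $\kappa$, and it vanishes at $\kappa=0$. A maximizer of $\langle z,b\rangle$ over $U$ can be chosen as a function of the groups outside $T$, and is then independent of $\langle z,\beta^\circ\rangle$. Thus (5) gives $\mathsf W(V_{1/2})\ge c_0\sqrt D$. Choose $\kappa$ with
$$
\mathsf W(V_\kappa)=W:=\min\{c_0\sqrt D,\ \sqrt n/4\}.
$$

Take $z=X^\top\varepsilon/\|\varepsilon\|_2$, and let $v$ maximize $\langle z,v\rangle$ over $V_\kappa$. Given $(\varepsilon,z)$, the variable $\|Xv\|_2^2-\langle z,v\rangle^2$ has law $\chi^2_{n-1}$. By concentration and (G1), with probability at least $1-Ce^{-cW^2}$,
$$
\tfrac12\le\frac{\|\varepsilon\|_2}{\sigma\sqrt n}\le2,\qquad\langle z,v\rangle\ge\frac W2,\qquad\|Xv\|_2\le2\sqrt n,\qquad\inf_{v'\in V_\kappa}\|Xv'\|_2\ge\frac{\sqrt n}2 .
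$$
This event does not involve $\lambda$. Put $h=\hat\beta-\beta^*$.

If $\Omega(\hat\beta)\le\kappa\Omega(\beta^*)$, then $h/\|h\|_\Sigma\in V_\kappa$ and $\|Xh\|_2\ge A\eta\sqrt n/2$.

Otherwise the convex set $\{\beta:\Omega(\beta)\le\Omega(\hat\beta)\}$ contains $\beta^*+\mu v$ for some $\mu\ge A\eta$. Since $\hat\beta$ minimizes the residual norm on this set, $\langle\varepsilon-Xh,\ \mu Xv-Xh\rangle\le0$. Using $\langle\varepsilon-Xh,Xh\rangle\le\|\varepsilon\|_2^2/4$, we obtain
$$
\frac{\sigma\sqrt n\,W}4\le\langle\varepsilon,Xv\rangle\le2\sqrt n\,\|Xh\|_2+\frac{\sigma^2n}{A\eta}.
$$
For large $A$, both cases give $\|Xh\|_2\ge\sigma W/16$.

**Part (ii).** Define
$$
f(h)=2t\big(\Omega(\beta^*+h)-\Omega(\beta^*)\big),\qquad F(z)=\sup_{h\ne0}\frac{(\langle z,h\rangle-f(h))_+}{\|h\|_\Sigma}.
$$
Let $F_g$ be the same supremum over vectors $h$ supported on group $g$. By Cauchy–Schwarz, $F^2\le\sum_gF_g^2$. We first show that $\mathbb EF^2\le CD$.

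For an inactive group, $F_g\le r_d\,(N^*(z_{(g)})-2t)_+$. Concentration gives $\mathbb EF_g^2\le2(\nu r_d)^2e^{-2L}$. By (4), the inactive groups contribute at most $2s_G$ in total.

For an active group with $k_g$ nonzero entries, let $S$ be the union of its support and $\{1,\dots,k\}$. When $k=d$, the terms below that involve $S^c$ are absent. Monotonicity of $N_0$ gives
$$
N(\beta^*_{(g)}+u)-N(\beta^*_{(g)})\ge\tau\|u_{S^c}\|_1-N(u_S).
$$
Split $S$ into $\{1,\dots,k\}$ and at most $1+k_g/k$ further sets of size at most $k$. The corresponding pieces of $u$, together with $u_{S^c}$, are $B$-orthogonal. Hence $N(u_S)\le r_k\sqrt{2+k_g/k}\,\|u\|_B$. Writing $\zeta=z_{(g)}$, we obtain
$$
F_g\le\|B_{SS}^{-1/2}\zeta_S\|_2+\Big(\sum_{i\notin S}(|\zeta_i|-2t\tau)_+^2\Big)^{1/2}+2tr_k\sqrt{2+k_g/k}.
$$
The first two terms have second moments at most $k+k_g$ and $de^{-2t^2\tau^2}\le1$. Since $\sum_gk_g\le s\le2D$, it follows that $\mathbb EF\le\Delta:=C\sqrt D$.

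Taking expectations in the definition of $F$ shows that $-f(h)\le\Delta\|h\|_\Sigma$ for all $h$. Now take $z=X^\top\varepsilon/\|\varepsilon\|_2$. The function $F$ is 1-Lipschitz in $\Sigma^{-1/2}z$. So with the stated probability, $F(z)\le2\Delta$ and $\|\varepsilon\|_2\le2\sigma\sqrt n$. For $h=\hat\beta-\beta^*$, optimality gives
$$
\|Xh\|_2^2\le2\|\varepsilon\|_2\langle z,h\rangle-8\sigma\sqrt n\,f(h)\le4\sigma\sqrt n\big(2\Delta\|h\|_\Sigma-f(h)\big)\le12\sigma\sqrt n\,\Delta\|h\|_\Sigma .
$$
In particular $f(h)\le2\Delta\|h\|_\Sigma$. The directions $h/\|h\|_\Sigma$ with this property form a deterministic set of width at most $3\Delta$. For $n\ge CD$, (G1) gives $\|Xh\|_2\ge\sqrt n\|h\|_\Sigma/2$. Therefore $\|Xh\|_2\le24\sigma\Delta$ and $\|h\|_\Sigma\le48\sigma\Delta/\sqrt n$. ∎

### Proof of Theorem 2

Put $q=\alpha^*$ and
$$
(m_0,m_1)=\begin{cases}(k^\theta,\ k),&q>2,\\ (k^{\theta(1-\theta)},\ k^\theta),&q<2,\end{cases}\qquad N(u)=k^{-\theta/2}\big(\|u\|_1+m_1^{1/q}\|u\|_\alpha\big).
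$$
We check the hypotheses of Lemma 4. If $q>2$, then $N(u)\ge\|u\|_\alpha\ge\|u\|_2$. If $q<2$, then $m_1^{1/q}=\sqrt k$, and interpolation gives
$$
\|u\|_2\le\|u\|_1^{1-\theta}\|u\|_\alpha^\theta=k^{-\theta/2}\|u\|_1^{1-\theta}\big(\sqrt k\|u\|_\alpha\big)^\theta\le N(u).
$$
In both cases $a(m_0)\le2$, $a(d)\ge k^{-\theta/2}$, and we may take $\rho=2k^{(1-\theta)/2}$.

Let $B$ be given by Lemma 4. Assumption 1 holds for large $k$, because $\lambda_{\min}(B)\ge c/k$. Theorem 1(ii) applies with $\tau=k^{-\theta/2}$ and $t=C\sqrt L$. Since $\rho^2L\asymp k\log d$, claim 1 follows.

Let $N'$ be a double sparsity norm with profile $\tau'+w'm^{-1/q'}$, and put $\delta'=|1/q-1/q'|$. On $[1,m_1]$ we have $a(m)\asymp a(1)m^{-1/q}$, so in (3)
$$
\Gamma\asymp\max\Big\{\frac{a'(1)}{a'(m_0)}m_0^{-1/q},\ \frac{a'(m_1)}{a'(m_0)}\Big(\frac{m_1}{m_0}\Big)^{1/q}\Big\}.
$$
We always have $a'(m_1)/a'(m_0)\gtrsim(m_0/m_1)^{1/q'}$. According to which of the two terms of $a'(m_0)$ is larger, we also have
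$$
\frac{a'(m_1)}{a'(m_0)}\gtrsim1\qquad\text{or}\qquad\frac{a'(1)}{a'(m_0)}\gtrsim m_0^{1/q'}.\tag{6}
$$
Thus $\Gamma^2\gtrsim(m_1/m_0)^{2\delta'}$ if $q'>q$, and $\Gamma^2\gtrsim\min\{(m_1/m_0)^{2/q},m_0^{2\delta'}\}$ if $q'<q$. The resulting powers of $k$ are as follows.

| | $q'>q$ | $q'<q$ |
|---|---|---|
| $q>2$ | $2(1-\theta)\delta'$ | $\min\{\theta(1-\theta),\,2\theta\delta'\}$ |
| $q<2$ | $2\theta^2\delta'$ | $\min\{\theta,\,2\theta(1-\theta)\delta'\}$ |

Each entry is at least $\theta(1-\theta)\delta'$, because $\delta'\le1$, and $\theta\ge1/2$ when $q<2$. For $q'=2$ we have $\delta'=(1-\theta)/2$ in the first row and $\delta'=(1-\theta)/(2\theta)$ in the second. The relevant entry is then $\theta(1-\theta)$. Theorem 1(i) gives claims 2 and 3. ∎

### Proof of Theorem 3

Put $m_0=\lceil k^{x_0}\rceil$, $m_1=k^{x_1}$ and $\tau=k^{x_0-x_1}$. Since $x_1\le2x_0$, we have $1/m_0\le\tau$. Every entry of $u$ outside the largest $m_0$ has modulus at most $\|u\|_{(m_0)}/m_0$, so
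$$
\|u\|_2^2\le\|u\|_{(m_0)}^2+\|u\|_{(m_0)}\|u\|_1/m_0\le N(u)^2 .
$$
The profile is $a(m)=\min(1,m_0/m)+\tau$, and we may take $\rho=\sqrt{m_0}+\tau\sqrt k$. Then $s_G\rho^2L\asymp D$.

Let $B$ be given by Lemma 4. As before, Assumption 1 holds for large $k$, and Theorem 1(ii) with $t=C\sqrt L$ gives claim 1. In (3),
$$
\Gamma\asymp\frac{\max\{a'(1),\ a'(m_1)/\tau\}}{a'(m_0)}.
$$

Let $N'$ be a nonnegative combination of $\ell_\alpha$ norms, and put $x=x_0/x_1$. Hölder's inequality gives $a'(m_0)\lesssim a'(1)^{1-x}a'(m_1)^x$. Bounding the maximum below by a weighted geometric mean yields $\Gamma\gtrsim\tau^{-x}$.

For a sparse-group LASSO norm, (6) gives $\Gamma\gtrsim\min\{1/\tau,\sqrt{m_0}\}$. Claims 2 and 3 now follow from (3) and Theorem 1(i). ∎

### Proof of Theorem 4

Scale $N$ so that $\nu(N)=1$. By Lemma 2 it suffices to find a profile $a'$ in the required class with $\operatorname{osc}(a,a')^2\lesssim K$. By Lemma 3(3), we may first truncate $a$.

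For claims 1 and 2, truncate at $\Lambda=1$, so that $a(1)=1$. Put $H=1/a(d)$. Lemma 3, applied to the truncated norm, gives $1\le H\le\sqrt d$, $d\le P\lesssim Md$ and
$$
1\le\sqrt m\,a(m)\le\sqrt P/H.\tag{7}
$$
For $m\le m'$ write
$$
T=\frac{m'}m,\qquad Q=\frac{a(m)}{a(m')},\qquad Q'=\frac{a'(m)}{a'(m')}.
$$
Then $\operatorname{osc}(a,a')$ is the largest value of $Q/Q'$ or $Q'/Q$ over such pairs. By Lemma 1,
$$
H=\frac{a(1)}{a(m)}\,Q\,\frac{a(m')}{a(d)}\le\frac{Qd}T .
$$
Combining this with Lemma 1 and (7) gives
$$
\max\big\{1,\ HT/d,\ H\sqrt{T/P}\big\}\le Q\le\min\big\{H,\ T,\ \sqrt{P/m}\big\}.\tag{8}
$$

**Bounds in terms of $d$.** Take $N'=\|\cdot\|_\alpha$ with $1/\alpha^*=\eta$, so that $Q'=T^\eta$. Weighted geometric means in (8) give $(HT/d)^\eta\le Q\le H^{1-\eta}T^\eta$. Hence
$$
\operatorname{osc}(a,a')\le\max\{H^{1-\eta},\ (d/H)^\eta\}.
$$
Choosing $\eta$ with $H=d^\eta$ gives $d^{\eta(1-\eta)}\le d^{1/4}$. The better of $\eta=0$ and $\eta=1/2$ gives $\min\{H,\sqrt{d/H}\}\le d^{1/3}$. These are the first terms in claims 1 and 2.

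**Bounds in terms of $P$.** The $\ell_1$ norm has oscillation $H$. By (7), the $\ell_2$ norm has oscillation at most $\sqrt P/H$. The smaller of the two is at most $P^{1/4}$, which completes claim 2.

For claim 1, write $H=P^\gamma$ with $\gamma\in[0,1/2]$. If $\gamma\ge1/3$, the $\ell_2$ norm has oscillation at most $P^{1/6}$, and $1/6<3-2\sqrt2$.

If $\gamma<1/3$, put $\eta=\gamma/(1-\gamma)<1/2$ and $j=P/H$. Take the double sparsity norm with profile $a'(m)=j^{-\eta}+m^{-\eta}$. Then
$$
\min(T,\ j/m)^\eta\lesssim Q'\le T^\eta .
$$
By (8), $Q\ge(H^2T/P)^\eta$, so $Q'/Q\le(P/H^2)^\eta$. Again by (8),
$$
Q\le H^{1-\eta}T^\eta\qquad\text{and}\qquad Q\le H^{1-2\eta}(P/m)^\eta=H^{1-\eta}(j/m)^\eta,
$$
so $Q/Q'\lesssim H^{1-\eta}$. Both bounds equal $P$ raised to the power
$$
\frac{\gamma(1-2\gamma)}{1-\gamma}=3-2(1-\gamma)-\frac1{1-\gamma}\le3-2\sqrt2 .
$$
This completes claim 1.

**Claim 3.** Return to the untruncated norm and put $q=\alpha^*$. For some integer $j\in[1,d]$, its profile satisfies $a(m)\asymp a(1)\min(m,j)^{-1/q}$.

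If $q\ge2$, take the sparse-group LASSO profile $a'(m)\asymp\min(m,j^\theta)^{-1/2}$. Up to constants, $a/(a(1)a')$ increases from 1 to $j^{\theta(1-\theta)/2}$ on $[1,j^\theta]$, decreases to 1 on $[j^\theta,j]$, and then stays constant. Since $j\le d\lesssim Md$, the claim follows.

If $q<2$, then $j^{2/q}\asymp a(1)^2/a(d)^2\lesssim Md$ by Lemma 3(2), so $j\lesssim(Md)^\theta$. Truncate at $\Lambda=\sqrt j\,a(j)$, which is at least 1 by Lemma 3(1). Take $a'(m)\asymp\min(m,j)^{-1/2}$. For $m\le j$,
$$
\frac{\min\{a(m),\Lambda\}}{\Lambda\,a'(m)}\asymp\min\big\{\sqrt m,\ (j/m)^{1/q-1/2}\big\}\in\big[1,\ j^{(1-\theta)/2}\big].
$$
For $m>j$ this ratio has order one. The squared oscillation is therefore at most $Cj^{1-\theta}\lesssim(Md)^{\theta(1-\theta)}$. ∎
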